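# Reasoner Calls for Weak, Strong and Canonical Answer Sets of Description Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A description logic program (dl-program) reaches its ontology only by calling a reasoner. We ask how many calls are needed to compute an answer set of a ground dl-program when the rules are known, the ontology is hidden, and all other computation is free. A call tests whether the ontology is consistent with a set of literals over the $n$ statements that the program exchanges with it. We assume that the ontology may impose any Boolean constraint on these statements, as $\mathcal{ALC}$ ontologies can for concept assertions. We show that if the rules have exactly one weak (resp. strong) answer set for every ontology, then polynomially many calls find it. For the canonical answer sets of Wang et al., $2^{\Omega(n)}$ calls may be needed under the corresponding hypothesis. If the rules have at most one answer set for every ontology, the worst case for programs of polynomial size is $2^{\Theta(\sqrt{n\log n})}$ under the weak semantics and $2^{\Theta(n)}$ under the strong one. Furthermore, the number of calls needed to decide whether a weak or strong answer set exists is, up to a polynomial factor, the worst-case length of a shortest refutation. No complexity-theoretic assumption is used.

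## 1 Introduction

Answer set programming provides nonmonotonic rules, and description logics provide the ontologies of the Semantic Web. The dl-programs of Eiter et al. (2008) join the two loosely. A dl-program is a pair $(O,P)$ in which the rules $P$ pass assertions to the ontology $O$ and query it through *dl-atoms*. The rule engine never has to read $O$. It only needs a reasoner that answers questions about it.

Eiter et al. defined *weak* and *strong* answer sets. Wang et al. (2010) characterized both by completion and loop formulas, in the manner of Lin and Zhao (2004), and introduced *canonical* answer sets to remove circular justifications. They also outlined a method of computation in which a SAT solver proposes interpretations and a reasoner checks their dl-atoms. This method raises a question which, to our knowledge, has not been studied. *How often must the reasoner be called, by the best possible method, and does the answer depend on which self-supporting loops the semantics allows?*

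In this paper, we answer the question for ground programs and deterministic methods. Only calls are counted. A call tests the consistency of $O$ with a set of literals over the $n$ statements that $P$ passes or queries. The ontology ranges over a class that can express every Boolean constraint on these statements. The table gives the worst-case number of calls for finding an answer set, or reporting that none exists, over programs of size polynomial in $n$. A column says how many answer sets the rules have *for every ontology*.

| Semantics | Exactly one | At most one | At least one |
|---|---|---|---|
| weak | polynomial | $2^{\Theta(\sqrt{n\log n})}$ | $2^{\Theta(n)}$ |
| strong | polynomial | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| canonical | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Thus the number of calls separates the three semantics. Programs without the operator $\ominus$ follow the first row under all three. If the reasoner accepts arbitrary sentences, the middle entry of the first row becomes polynomial and the others do not change.

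The polynomial entries need no stratification or other syntactic condition. They come from a general fact about reasoners: a property of the ontology that can always be proved or disproved by a few well-chosen calls can also be decided by a few calls. The analogue for independent input bits is classical. It does not transfer automatically, because one inconsistent set settles exponentially many other calls. Indeed, the equally classical theorem on unambiguous certificates fails here, as the first row shows.

The paper is organized as follows. Section 2 recalls dl-programs and their three semantics. Section 3 defines calls and relates their number to refutations. Section 4 treats weak and strong answer sets, and Section 5 canonical ones. Related work and concluding remarks are in Sections 6 and 7. Proofs are in the Appendix.

## 2 Preliminaries

We follow Wang et al. (2010). Ontologies are read as finite sets of first-order sentences.

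### 2.1 Description logic programs

A *dl-atom* has the form $DL[S_1\,op_1\,p_1,\dots,S_l\,op_l\,p_l;Q](\vec t)$. Each $S_i$ is a concept, a role or an (in)equality symbol, $op_i\in\{\oplus,\odot,\ominus\}$, $p_i$ is a predicate of the program, and $Q(\vec t)$ is a query. A *rule* has the form $h\leftarrow \mathit{Pos},\mathit{not}\,\mathit{Neg}$, where $h$ is a ground atom and $\mathit{Pos}$, $\mathit{Neg}$ are sets of ground atoms and dl-atoms. A *program* $P$ is a finite set of rules, and an *interpretation* is a subset of its Herbrand base $\mathit{HB}_P$.

Under an interpretation $I$, for every tuple $\vec e$ of constants,

- $S\oplus p$ passes $S(\vec e)$ if $p(\vec e)\in I$;
- $S\odot p$ passes $\neg S(\vec e)$ if $p(\vec e)\in I$;
- $S\ominus p$ passes $\neg S(\vec e)$ if $p(\vec e)\notin I$.

A dl-atom $A$ is true in $I$, written $I\models_O A$, if $O$ and the passed assertions entail its query. It is *monotonic* under $O$ if $I\models_O A$ implies $I'\models_O A$ whenever $I\subseteq I'\subseteq\mathit{HB}_P$. A dl-atom without $\ominus$ is monotonic under every ontology.

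An interpretation $I$ is a *supported model* if it equals the set of heads of the rules whose bodies are true in $I$. A constraint $\leftarrow\mathit{Body}$ abbreviates $f\leftarrow\mathit{Body},\mathit{not}\,f$, where $f$ is a new atom.

### 2.2 Weak and strong answer sets

The *strong transform* of $P$ relative to $O$ and $I$ evaluates in $I$ all negated body elements and all nonmonotonic dl-atoms. It deletes the rules in which one of these fails, and removes them from the other rules. The *weak transform* treats all dl-atoms in this way. We call $I$ a *strong* (resp. *weak*) *answer set* of $(O,P)$ if it is the least model of the strong (resp. weak) transform. Both kinds are supported models.

### 2.3 Canonical answer sets

An atom $v$ is a *positive dependency* of an atom or dl-atom $B$ if $J\not\models_O B$ and $J\cup\{v\}\models_O B$ for some $J$. It is a *negative dependency* if $J\models_O B$ and $J\cup\{v\}\not\models_O B$ for some $J$. The *canonical dependency graph* links the head of each rule to the positive dependencies of the members of $\mathit{Pos}$ and to the negative dependencies of the members of $\mathit{Neg}$. A *canonical loop* is the vertex set of a cycle, not necessarily simple, of this graph.

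For a canonical loop $L$ and a dl-atom $A$, let $L_A^+$ (resp. $L_A^-$) consist of the atoms of $L$ that share their predicate with a positive (resp. negative) dependency of $A$ lying in $L$. An interpretation $I$ that meets $L$ satisfies the *canonical loop formula* of $L$ if some rule has the following properties:

- its head is in $L$, its body is true in $I$, and $\mathit{Pos}\cap L=\emptyset$;
- $I\setminus L_A^+\models_O A$ for each dl-atom $A\in\mathit{Pos}$;
- $I\setminus L_A^-\not\models_O A$ for each dl-atom $A\in\mathit{Neg}$.

A *canonical answer set* is a supported model that satisfies the formulas of all canonical loops that it meets. (Wang et al. write these conditions with auxiliary predicates. For monotonic $A\in\mathit{Pos}$ they remove all of $L$, which gives the same truth value.)

Call $P$ *loop-free* if it does not mention $\ominus$ and no cycle arises from linking each head to the atoms in $\mathit{Pos}$ and to the input atoms of the dl-atoms in $\mathit{Pos}$. We use three facts from Wang et al. (2010, Theorems 1 and 2, Propositions 1, 6 and 8).

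- **(F1)** If $P$ does not mention $\ominus$, its strong and canonical answer sets coincide.
- **(F2)** If $P$ is loop-free, its answer sets under each semantics are its supported models.
- **(F3)** A canonical answer set $I$ is not *circular*. That is, there is no nonempty $M\subseteq I$ such that every rule with head in $M$ and body true in $I$ has its body false in $I\setminus M$.

## 3 Calls and Refutations

In this section, we define the model of computation and characterize the cost of deciding whether a weak or strong answer set exists.

### 3.1 Worlds, calls and strategies

The *interface* of $P$ is the set of all statements $S_i(\vec e)$ and all queries $Q(\vec t)$ of its dl-atoms. Let $n$ be its cardinality and $m\ge1$ the number of dl-atoms. The *size* $N$ of $P$ is its length plus $n+|\mathit{HB}_P|$.

A *literal* is an interface statement or its negation. A *world* is a satisfiable set obtained by choosing one literal for each interface statement. Let $\Omega$ be the set of worlds, and $W(O)$ the set of those consistent with $O$. A dl-atom is true in $I$ exactly when no world of $W(O)$ contains the passed assertions and the negated query. Hence, under each semantics, the answer sets of $(O,P)$ depend only on $W(O)$.

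We fix a class $\mathcal O$ of ontologies that contains all $\mathcal{ALC}$ knowledge bases, with no bound on their size. "Every ontology" refers to this class. We say that $\mathcal O$ is *rich* for $P$ if every subset of $\Omega$ is $W(O)$ for some $O\in\mathcal O$.

**Proposition 1.** *The class $\mathcal O$ is rich for $P$ if the interface consists of $\mathcal{ALC}$ concept assertions. It is also rich for $P$ if it contains all Boolean combinations of interface statements.*

A *simple call* asks whether $O\cup X$ is consistent, for a set $X$ of literals. Evaluating a dl-atom in an interpretation is one simple call. A *general call* asks whether $O\cup\{\theta\}$ is consistent, for an arbitrary first-order sentence $\theta$.

A *strategy* for $P$ is a deterministic procedure that knows $P$ and learns about $O$ only by calls. It *decides* $P$ if, for every ontology, it reports whether an answer set exists. It *evaluates* $P$ if it also returns one when there is one. The $2^n$ or fewer simple calls that determine $W(O)$ always suffice.

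Our examples have one constant $a$ and unary predicates, and we write $p$ for $p(a)$. For $z\in\{0,1\}^k$, let $[z]$ be the conjunction of the concepts $C_i$ with $z_i=1$ and $\neg C_i$ with $z_i=0$. A family of atoms $y=(y_{i,b})_{1\le i\le k,\ b\in\{0,1\}}$ *spells* $z$ if $y_{i,b}$ is true exactly when $b=z_i$. Let $\mathit{Guess}(y)$ consist of the rules $y_{i,b}\leftarrow\mathit{not}\,y_{i,1-b}$, and put
$$B_G(y)=DL[C_i\oplus y_{i,1},\ C_i\odot y_{i,0}\ (1\le i\le k);\ G](a).$$

**Example 1.** Let $P$ consist of $\mathit{Guess}(y)$ and $\leftarrow B_G(y)$. Its answer sets correspond to the vectors $z$ for which $O\cup\{[z](a),\neg G(a)\}$ is consistent. Consider a method that only evaluates the dl-atom on guessed vectors. For $O=\{G(a)\}$ it must try all $2^k$ of them, since the ontology $\{([z]\sqcup G)(a)\}$ has an answer set and responds differently only at $z$. Yet the single call $\{\neg G(a)\}$ decides $P$, and $k$ more calls evaluate it.

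### 3.2 Refutations

A *refutation* of $(O,P)$ is a set of simple calls such that $P$ has no answer set under any ontology that answers them as $O$ does. Its *length* is the number of calls. A strategy that decides $P$ with $d$ simple calls yields a refutation of length at most $d$ whenever there is no answer set. The converse holds up to a polynomial factor.

**Theorem 1.** *Let $\mathcal O$ be rich for $P$, and fix the weak or the strong semantics. Suppose that $r\ge1$ and that every $(O,P)$ without an answer set has a refutation of length at most $r$. Then $P$ can be decided with at most $12n(n+1)mr$ simple calls.*

So long refutations are the only obstacle to deciding a program with few calls. The hypothesis has to be made for all ontologies at once, as Proposition 3 will show.

## 4 Weak and Strong Answer Sets

Under a given semantics, we call $P$ *determinate*, *total* or *unambiguous* if, for every ontology, it has exactly one, at least one or at most one answer set, respectively.

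### 4.1 Exactly one answer set

**Theorem 2.** *Let $\mathcal O$ be rich for $P$. If $P$ is determinate under the weak (resp. strong) semantics, then it can be evaluated under that semantics with at most $36n(n+1)m^2|\mathit{HB}_P|$ simple calls.*

Wang et al. point out that strong loop formulas cannot be written down without knowing which dl-atoms are monotonic. The proof of Theorem 5 shows that finding this out may take exponentially many calls. The strategy of Theorem 2 does without that knowledge.

### 4.2 At least one answer set

By the *plain case* we mean the weak semantics for an arbitrary program, or the strong semantics for a program without $\ominus$. By (F1), it also covers the canonical semantics without $\ominus$. In the plain case, Theorem 2 extends to programs with few answer sets.

**Theorem 3.** *Let $\mathcal O$ be rich for $P$. In the plain case, if $P$ has between $1$ and $K$ answer sets for every ontology, then it can be evaluated with $K^2N^{O(1)}$ simple calls.*

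Some polynomial dependence on $K$ is necessary.

**Proposition 2.** *For every $k\ge3$ there is a loop-free program of size $k^{O(1)}$, with $n=2k-1$, that has between $1$ and $4^k$ answer sets for every ontology and cannot be evaluated with $2^{k-2}$ general calls.*

### 4.3 At most one answer set

Uniqueness without existence helps, but much less.

**Theorem 4.**

1. *Let $\mathcal O$ be rich for $P$. In the plain case, an unambiguous $P$ can be evaluated with $N^{O(1)}2^{O(\sqrt{n\log N})}$ simple calls.*
2. *Under the same hypotheses, $P$ can be evaluated with $N^{O(1)}$ general calls, each a Boolean combination of interface statements of unrestricted length.*
3. *For infinitely many $n$ there is an unambiguous loop-free program of size $n^{O(1)}$ that requires $2^{\Omega(\sqrt{n\log n})}$ simple calls to be decided.*

The same programs show that a short refutation may be hard to find.

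**Proposition 3.** *Every strategy that decides a program of Theorem 4(3) by simple calls makes $2^{\Omega(\sqrt{n\log n})}$ calls on some ontology that has a refutation of length two.*

Outside the plain case, unambiguous programs can be as hard as arbitrary ones.

**Example 2.** Let $P$ consist of $h\leftarrow A$ and $\leftarrow\mathit{not}\,h$, where
$$A=DL[H\oplus h,\ C_i\oplus p_i,\ C_i\ominus p_i\ (1\le i\le k);\ H\sqcup G](a).$$
For every ontology, $\{h\}$ is the only supported model, and it is a weak answer set. Under the empty ontology, $A$ is equivalent to $h$, so the strong semantics rejects this self-support. It accepts it as soon as the ontology makes $A$ nonmonotonic, even through a single interpretation.

**Theorem 5.** *The program of Example 2 is unambiguous under the strong semantics, and deciding it under that semantics requires at least $2^{n-2}-1$ general calls.*

Here it matters that monotonicity is defined semantically, as in Wang et al. (2010), and is not declared in advance.

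## 5 Canonical Answer Sets

### 5.1 Motivation: the cost of excluding self-support

Theorems 1 and 2 rest on the fact that $3m$ calls can prove a given weak or strong answer set to be one. A canonical answer set, however, may satisfy different loop formulas for different reasons, each needing its own call. We use this to build a determinate program that is expensive to evaluate.

There is one complication. The program must be determinate for *every* ontology, including those that change the meaning of its auxiliary dl-atoms. It therefore begins by testing them.

### 5.2 A lower bound by canonical loop formulas

Call $z\in\{0,1\}^k$ *covered* if $O\cup\{[z](a)\}\models G(a)$, and order vectors lexicographically. Let
$$E(p,q)=DL[D\oplus p,\ D\ominus p,\ D'\oplus q,\ D'\ominus q;\ (D\sqcap D')\sqcup(\neg D\sqcap\neg D')](a),$$
$$U(x)=DL[C_i\ominus x_{i,1},\ (\neg C_i)\ominus x_{i,0}\ (1\le i\le k);\ G](a).$$
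The dl-atom $E(p,q)$ is true whenever $p$ and $q$ have the same truth value. The dl-atom $U(x)$ is *antitone*: it stays true when atoms are removed. If $x$ spells $z$, then $U(x)$ is true exactly when $z$ is covered.

The program $P_k$ has the following rules, for $1\le i\le k$ and $b\in\{0,1\}$. The literal $\mathit{not}\,\mathit{bad}$ is added to every body in (b)–(e).

- (a) $\mathit{on}\leftarrow$; $\quad\mathit{bad}\leftarrow E(\mathit{on},\mathit{off})$; $\quad\mathit{bad}\leftarrow E(\mathit{off},\mathit{on})$.
- (b) $\mathit{Guess}(y)$.
- (c) $x_{i,b}\leftarrow E(x_{i,0},x_{i,1})$; $\quad x_{i,b}\leftarrow\mathit{sat}$; $\quad\mathit{sat}\leftarrow\mathit{ge}_1$; $\quad\mathit{sat}\leftarrow\mathit{not}\,U(x)$.
- (d) $\mathit{ge}_{k+1}\leftarrow$; $\quad\mathit{ge}_i\leftarrow x_{i,1},y_{i,0}$; $\quad\mathit{ge}_i\leftarrow x_{i,1},\mathit{ge}_{i+1}$; $\quad\mathit{ge}_i\leftarrow y_{i,0},\mathit{ge}_{i+1}$.
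- (e) $\leftarrow y_{i,0},\mathit{not}\,U(y)$.

Let $P_k'$ be obtained by deleting $\mathit{not}\,U(y)$ from (e). Both programs have $n=2k+4$.

**Theorem 6.** *Under the canonical semantics, the following hold.*

1. *$P_k$ is determinate, and evaluating it requires at least $2^k-1$ general calls.*
2. *Every $(O,P_k')$ without an answer set has a refutation of length three, but deciding $P_k'$ requires at least $2^k-1$ general calls.*

Thus neither Theorem 1 nor Theorem 2 extends to canonical answer sets.

## 6 Related Work

The closest work is that of Wang et al. (2010; 2012), whose method of computation prompted our question. Eiter et al. (2008) determine the complexity of dl-programs when the ontology is part of the input, and Wang et al. (2011) do so for monotonicity of dl-atoms. Solvers for programs with external sources save calls by learning clauses (Eiter et al. 2012) and by evaluating sources on partial assignments (Eiter et al. 2018). Example 1 illustrates the latter idea, and our lower bounds limit all such techniques as long as the ontology is reached only by the calls considered. Cuenca Grau and Motik (2012) prove a lower bound on oracle access to a hidden ontology, when the visible part is another ontology.

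For Boolean functions of independent bits, decision tree depth is at most the product of the two certificate complexities (Blum and Impagliazzo 1987; see Buhrman and de Wolf 2002). Unambiguous certificates on one side also suffice, by the argument of Yannakakis (1991), which we adapt for Theorem 4(2). A Boolean combination of interface statements queries a disjunction of the bits "$w\in W(O)$". Decision trees that may query every such disjunction are studied by Chattopadhyay et al. (2023). Simple calls offer only very few of these disjunctions. Our results show that the first classical theorem survives this restriction, up to a polynomial factor, and that the second does not.

The counting in Lemma 2 is in the tradition of Ehrenfeucht and Haussler (1989). Asking for the certificate of an artificial "majority" object is an idea from exact learning (Hegedűs 1995; Hellerstein et al. 1996). Polynomial query bounds for particular problems with correlated answers are known for contraction maps (Chen et al. 2024) and for nested fixpoints of monotone functions (arXiv:2612.42286).

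Lemma 4 is a weighted form of Theorem 1.10 of Hunter et al. (2024), with essentially their proof. Square-root exponents of this kind go back to the study of set disjointness by Babai et al. (1986). Finally, $P_k$ uses the saturation technique of Eiter and Gottlob (1995), with a nonconvex atom in place of disjunction, in the spirit of Alviano and Faber (2013).

## 7 Concluding Remarks

We determined how many reasoner calls ground dl-programs need in the worst case, over a rich class of ontologies. For weak and strong answer sets, existence and uniqueness together guarantee polynomially many simple calls, and neither does alone. For canonical answer sets, even both together do not.

Our strategies enumerate exponentially large sets between calls, so they are not efficient algorithms. It would be interesting to approximate them by sampling with a SAT solver. We also leave open whether Theorem 3 holds for strong answer sets in the presence of $\ominus$, and what happens for classes of ontologies that are not rich.

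## Appendix: Proofs

**Proof of Proposition 1.** Let $W\subseteq\Omega$. In the second case, take the disjunction of the worlds of $W$.

In the first case, every literal can be written as a concept assertion $C(e)$. Take a new individual $o$, and a new role $R_e$ for each constant $e$ of the interface. Let $O$ consist of the assertions $R_e(o,e)$ and $F(o)$, where $F$ is the disjunction, over $w\in W$, of the conjunction of the concepts $\forall R_e.C$ with $C(e)\in w$. Every model of $O$ satisfies a world of $W$. Conversely, a model of $w\in W$ becomes a model of $O$ when each $R_e$ is interpreted as $\{(o,e)\}$. Hence $W(O)=W$. ∎

We now introduce the notation for the upper bounds. A *claim* has one of two forms:

- "admit $w$", where $w\in\Omega$. A set $W\subseteq\Omega$ satisfies it if $w\in W$.
- "exclude $X$", where $X$ is a set of literals. A set $W$ satisfies it if no world of $W$ contains $X$.

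An ontology $O$ satisfies a claim if $W(O)$ does. A claim is *true* if the hidden ontology satisfies it. The claims "admit $w$" and "exclude $X$" *clash* if $X\subseteq w$, and two sets of claims clash if some of their members do. A set of claims without a clash is *coherent*. It is then satisfied by the set of worlds that it admits. There are at most $(2^n+4^n+1)^c\le 7^{nc}<e^{2nc}$ sets of at most $c$ claims, for $c\ge1$.

The result of a simple call $X$ is always implied by one true claim. If $O\cup X$ is inconsistent, this claim is "exclude $X$". Otherwise it is "admit $w$" for a world $w\in W(O)$ containing $X$. Such a world is found with $n$ further simple calls, by adding one literal at a time.

A *witness* for $I$ is a coherent set of at most $3m$ claims such that $I$ is an answer set under every ontology satisfying them.

**Lemma 1.** *If $I$ is a weak (resp. strong) answer set of $(O,P)$, then $O$ satisfies a witness for $I$ under that semantics.*

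*Proof.* It suffices to record at most $3m$ truth values of dl-atoms such that $I$ is an answer set under every $O'$ that agrees with $O$ on them. First record the value in $I$ of every dl-atom. This determines the weak transform and settles the weak case.

In the strong case, let $\emptyset=J_0\subseteq J_1\subseteq\dots$ be the stages in which the least model $I$ of the transform under $O$ is built. Record in addition:

1. for each dl-atom that is nonmonotonic under $O$, its values in two interpretations that show this;
2. for each dl-atom that is monotonic under $O$ and true in $I$, its value in the first stage in which it is true.

Let $O'$ agree with the record, and let $J'$ be the least model of the strong transform relative to $O'$ and $I$. Since $I$ is a model of $P$ under $O'$, it is a model of this transform. So $J'\subseteq I$.

We show $J_t\subseteq J'$ by induction on $t$. Let $h\in J_{t+1}$ be derived from $J_t$ by the transform of a rule $\rho$. The whole body of $\rho$ is true in $I$ under $O$, hence under $O'$, so $\rho$ is not deleted under $O'$. Its positive body atoms lie in $J_t\subseteq J'$. Let $A$ be a dl-atom that remains in its body under $O'$. Then $A$ is monotonic under $O'$, and by item 1 also under $O$. Hence $J_t\models_O A$. By item 2, $J_{t'}\models_{O'}A$ for some $t'\le t$, and so $J'\models_{O'}A$. Thus $h\in J'$, and we conclude that $J'=I$. ∎

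Let $F$ map the subsets of $\Omega$ to $\{0,1\}$, and let $c_0,c_1\ge1$ be integers. A *$b$-certificate* is a coherent set of at most $c_b$ claims such that $F(W)=b$ for every $W$ satisfying it.

**Lemma 2.** *If every $W\subseteq\Omega$ satisfies an $F(W)$-certificate, then $F(W(O))$ can be computed with at most $4n(n+1)c_0c_1$ simple calls.*

*Proof.* Every 0-certificate clashes with every 1-certificate, since otherwise some $W$ would satisfy both. The strategy starts with the set $\mathcal A_b$ of all $b$-certificates, for $b=0,1$. Whenever it finds a true claim, it deletes the certificates that clash with it. A certificate satisfied by $W(O)$ is never deleted. So once some $\mathcal A_b$ is empty, the answer is $1-b$.

Suppose that both sets are nonempty. Call a claim *heavy* if, for some $b$, it clashes with at least $|\mathcal A_b|/c_{1-b}$ members of $\mathcal A_b$. We find a true heavy claim with at most $n+1$ calls. Let
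$$W^*=\{w\in\Omega:\text{ the claim that admits }w\text{ is not heavy}\}.$$
Let $b=F(W^*)$, and let $\alpha$ be a $b$-certificate satisfied by $W^*$. It clashes with every member of $\mathcal A_{1-b}$ and has at most $c_b$ claims, so one of its claims is heavy. The worlds admitted by $\alpha$ lie in $W^*$. The heavy claim therefore has the form "exclude $X$".

Make the call $X$. If $O\cup X$ is inconsistent, this heavy claim is true. Otherwise find $w\in W(O)$ with $X\subseteq w$. As $W^*$ satisfies "exclude $X$", we have $w\notin W^*$. Hence "admit $w$" is true and heavy.

Each round thus multiplies some $|\mathcal A_b|$ by at most $1-1/c_{1-b}$. Initially $|\mathcal A_b|<e^{2nc_b}$, so $2nc_0c_1$ such rounds empty $\mathcal A_b$. There are at most $4nc_0c_1$ rounds in all. ∎

**Proof of Theorem 1.** Let $F(W(O))=1$ exactly when $(O,P)$ has an answer set. By richness, this defines $F$ on all subsets of $\Omega$. Lemma 1 supplies 1-certificates with $c_1=3m$. Replacing each call of a refutation by a claim that holds and implies its result gives 0-certificates with $c_0=r$. Apply Lemma 2. ∎

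**Proof of Theorem 2.** For $h\in\mathit{HB}_P$, let $F_h(W(O))=1$ exactly when $h$ belongs to the answer set of $(O,P)$. By richness and determinacy, $F_h$ is defined everywhere, and a witness for the answer set is a certificate for its value. Apply Lemma 2 to each $F_h$ with $c_0=c_1=3m$. ∎

**Lemma 3.** *In the plain case, $N^{O(1)}$ simple calls test whether a given $I$ is an answer set.*

*Proof.* The values of the dl-atoms in $I$ determine the transform. Its least model is reached after at most $|\mathit{HB}_P|$ stages, and each stage takes at most $m$ calls. ∎

**Proof of Theorem 3.** Put $c=3m$. The strategy keeps a set $\Gamma$ of true claims, initially empty. A *$j$-bundle* is a sequence $(I_1,\alpha_1),\dots,(I_j,\alpha_j)$ in which the $I_i$ are distinct, each $\alpha_i$ is a witness for $I_i$, and $\Gamma\cup\alpha_1\cup\dots\cup\alpha_j$ is coherent. By richness there is no $(K+1)$-bundle. By totality and Lemma 1 there is always a 1-bundle.

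In each round, let $\mathcal B$ be the set of $j$-bundles for the largest $j$ for which one exists. Call a claim heavy if it clashes with at least $|\mathcal B|/(2c)$ of them. Let $W^*$ consist of the worlds whose admission is not heavy and does not clash with $\Gamma$. Then $W^*$ satisfies $\Gamma$, since a claim of $\Gamma$ clashes neither with $\Gamma$ nor with any bundle.

Take an ontology $O^*$ with $W(O^*)=W^*$, an answer set $I$ of $(O^*,P)$, and a witness $\alpha$ for $I$ satisfied by $W^*$. The set $\Gamma\cup\alpha$ is coherent. By the maximality of $j$, every member of $\mathcal B$ mentions $I$ or clashes with $\alpha$. There are two cases.

- At least half of $\mathcal B$ mentions $I$. Test $I$ by Lemma 3, and return it if it is an answer set. If it is not, add to $\Gamma$ true claims that imply the results of the test. No ontology satisfying $\Gamma$ now has the answer set $I$, so the bundles mentioning $I$ disappear.
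- At least half of $\mathcal B$ clashes with $\alpha$. Then $\alpha$ has a heavy claim, necessarily of the form "exclude $X$". Call $X$. Either this claim is true, or we find $w\in W(O)\setminus W^*$. In the latter case "admit $w$" is true, so it does not clash with $\Gamma$, and it must be heavy. Add the true heavy claim to $\Gamma$.

A round costs $N^{O(1)}$ calls. Unless it returns, it removes at least a $1/(2c)$ fraction of $\mathcal B$. There are at most $(2^{|\mathit{HB}_P|}7^{nc})^j$ bundles of length $j$, so at most $jN^{O(1)}$ rounds are spent on $j$. Summing over $j\le K$ gives the bound. ∎

**Proof of Proposition 2.** The program consists of $\mathit{Guess}(y)$, $\mathit{Guess}(y')$ and, for $1\le i\le k$, $b\in\{0,1\}$ and $1\le j<k$, the rules
$$\mathit{diff}\leftarrow y_{i,b},y'_{i,1-b};\qquad\leftarrow\mathit{not}\,\mathit{diff};$$
$$\leftarrow B_{G_j}(y),\mathit{not}\,B_{G_j}(y');\qquad\leftarrow B_{G_j}(y'),\mathit{not}\,B_{G_j}(y).$$
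Let $\varphi_O(z)=\{j:O\cup\{[z](a)\}\models G_j(a)\}$. By (F2), the answer sets correspond to the pairs $z\ne z'$ with $\varphi_O(z)=\varphi_O(z')$. There are at most $4^k$ such pairs. There is at least one, since $\varphi_O$ takes at most $2^{k-1}$ values.

For a partial map $\varphi$ from vectors to subsets of $\{1,\dots,k-1\}$, let $O_\varphi$ consist of the assertions $(G_j\sqcup G_{j'})(a)$ for $j\ne j'$ and $(\neg[z]\sqcup G_j)(a)$ for $j\in\varphi(z)$. If $\varphi$ is total, then $\varphi_{O_\varphi}=\varphi$.

An adversary keeps an injective partial map $\varphi$, initially empty, and answers each call $\theta$ according to $O_\varphi$. An answer "inconsistent" stays correct when $\varphi$ is extended. After an answer "consistent", the adversary picks a model of $O_\varphi\cup\{\theta\}$. In it, $a$ belongs to exactly one $[z]$ and fails at most one $G_j$. If $\varphi(z)$ is undefined, the adversary sets it to an unused value that omits this $j$, if there is such a $j$. This is possible during the first $2^{k-2}$ calls. The model then satisfies $O_{\varphi'}$ for every extension $\varphi'$ of $\varphi$.

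Suppose that a strategy returns the pair $z\ne z'$ after at most $2^{k-2}$ calls. At least two values are unused. So $\varphi$ has a total extension that differs on $z$ and $z'$, and the strategy is wrong on the corresponding ontology. ∎

**Lemma 4** (after Hunter et al. 2024). *Let $\mu$ and $\nu$ be nonnegative weights on the subsets of a set of size $d\ge1$, each of total weight at most 1. Suppose that $\sum_{X\subseteq Z}\mu(X)\nu(Z)\ge p>0$. Put $\ell=\log_2(2/p)$ and $\eta=2^{-\ell-\sqrt{d\ell}}$. Then there is a set $Y$ for which both $\mu^\downarrow(Y)=\sum_{X\subseteq Y}\mu(X)$ and $\nu^\uparrow(Y)=\sum_{Z\supseteq Y}\nu(Z)$ are at least $\eta$.*

*Proof.* Let $k=\lceil\sqrt{d/\ell}\,\rceil$. Let $\pi(Y)$ be the sum of $\mu(X_1)\cdots\mu(X_k)$ over all tuples with union $Y$. Then $\sum_Y\pi(Y)\le1$ and $\pi(Y)\le\mu^\downarrow(Y)^k$. By Jensen's inequality,
$$\sum_Y\pi(Y)\,\nu^\uparrow(Y)=\sum_Z\nu(Z)\,\mu^\downarrow(Z)^k\ge p^k.$$
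The sets with $\mu^\downarrow(Y)<\eta$ contribute at most $2^d\eta^k\le(p/2)^k\le p^k/2$ to the left side. Hence some $Y$ with $\mu^\downarrow(Y)\ge\eta$ has $\nu^\uparrow(Y)\ge p^k/2\ge2^{-\ell k}\ge\eta$. ∎

**Proof of Theorem 4.** For parts 1 and 2, put $c=3m$. Let $\mathcal A$ be the set of all pairs $(I,\alpha)$ in which $\alpha$ is a witness for $I$. Its cardinality is at most $2^{|\mathit{HB}_P|}7^{nc}$. By richness and unambiguity, witnesses for different interpretations clash. The strategy deletes only pairs whose witness contains a false claim. By Lemma 1, it may report that there is no answer set once $\mathcal A$ is empty.

If some $I$ occurs in at least a quarter of $\mathcal A$, the strategy tests $I$ by Lemma 3, and either returns it or deletes its pairs. Assume now that there is no such $I$.

(1) Draw two members of $\mathcal A$ uniformly and independently. They clash with probability at least $3/4$. By symmetry, with probability at least $1/4$ the first excludes a set contained in a world admitted by the second. Number the claims of each witness. For some positions $i,j\le c$, this happens for the $i$-th claim of the first and the $j$-th claim of the second with probability at least $p=1/(4c^2)$.

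Let $\mu(X)$ be the fraction of $\mathcal A$ whose $i$-th claim excludes $X$, and $\nu(w)$ the fraction whose $j$-th claim admits $w$. Apply Lemma 4 with $d=2n$, and call the resulting set $Y$. If $O\cup Y$ is consistent, every exclusion of a subset of $Y$ is false. Otherwise every admission of a world containing $Y$ is false. Either way, at least an $\eta$ fraction of $\mathcal A$ is deleted. So there are at most $N^{O(1)}/\eta$ rounds, and $1/\eta=N^{O(1)}2^{O(\sqrt{n\log N})}$.

(2) Let $T$ be the set of worlds whose admission clashes with at least $|\mathcal A|/(8c)$ members of $\mathcal A$. Ask whether $O$ is consistent with the disjunction of $T$. If it is, conjoin one literal at a time to find a world of $T\cap W(O)$ with $n$ more calls, and delete the pairs that clash with it.

If it is not, delete all pairs that admit a world of $T$, and let $\beta$ be the fraction that remains. Two independent members of the old $\mathcal A$ both remain and clash with probability at least $\beta(\beta-\frac14)$. On the other hand, the admissions of a remaining pair clash with at most $1/8$ of the old $\mathcal A$. So this probability is at most $2\beta/8$, which gives $\beta\le\frac12$. Every round therefore deletes at least a $1/(8c)$ fraction, and there are $N^{O(1)}$ rounds.

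(3) Let $b\ge3$, $q=2^b$, $s=bq$ and $t=q^2sb$. Consider the grid $\Delta=\{1,\dots,s\}\times\mathbb Z_q$. For $u\in\mathbb Z_q^s$, let $\mathit{gr}(u)=\{(j,u_j):1\le j\le s\}$.

There is a set $T\subseteq\mathbb Z_q^s$ of at most $t$ vectors such that every vector differs in all coordinates from some $\tau\in T$. Indeed, a random $\tau$ serves a given vector with probability $(1-1/q)^{bq}\ge4^{-b}=q^{-2}$. So $t$ random choices leave some vector unserved with probability at most $q^se^{-t/q^2}=(2/e)^{sb}<1$.

For $\tau\in T$ and $1\le i\le s$, put
$$Z(u,\tau,i)=\Delta\setminus\big(\mathit{gr}(u+\tau)\cup\{(i,u_i)\}\big).$$
Then
$$\mathit{gr}(v)\subseteq Z(u,\tau,i)\text{ for some }\tau,i\quad\Longleftrightarrow\quad v\ne u.\tag{$*$}$$
The inclusion fails for $v=u$ because of the point $(i,u_i)$. For $v\ne u$, take $i$ with $v_i\ne u_i$, and $\tau$ differing everywhere from $v-u$.

For a family of atoms $p=(p_e)_{e\in\Delta}$, let $A(p)=DL[C_e\oplus p_e\ (e\in\Delta);G](a)$. The program has the following rules, for all $(j,l)\in\Delta$, $\tau\in T$ and $1\le i\le s$:

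- $p_{j,l}\leftarrow\mathit{not}\,\{p_{j,l'}:l'\ne l\}$;
- $p^{\tau,i}_{j,l}\leftarrow\mathit{not}\,p_{j,l-\tau_j}$, if $j\ne i$;
- $p^{\tau,i}_{i,l}\leftarrow\mathit{not}\,p_{i,l-\tau_i},\mathit{not}\,p_{i,l}$;
- $\leftarrow\mathit{not}\,A(p)$ and $\leftarrow A(p^{\tau,i})$.

It is loop-free, $n=sq+1$, and its size is polynomial in $n$. In a supported model, the true atoms of $p$ form a set $\mathit{gr}(u)$, and those of $p^{\tau,i}$ form $Z(u,\tau,i)$.

An ontology defines a monotone Boolean function $g$ on the subsets of $\Delta$, with $g(Y)=1$ exactly when $O\cup\{C_e(a):e\in Y\}\models G(a)$. By (F2), the answer sets correspond to the vectors $u$ with
$$g(\mathit{gr}(u))=1\quad\text{and}\quad g(Z(u,\tau,i))=0\ \text{ for all }\tau,i.$$
By $(*)$ and monotonicity there is at most one such $u$. So the program is unambiguous.

Conversely, every monotone $g$ is defined by the ontology $O_g$ that has, for each $Y$ with $g(Y)=1$, an axiom saying that the conjunction of the $C_e$ with $e\in Y$ is included in $G$. A simple call $X$ is inconsistent with $O_g$ exactly when it contains complementary literals, or contains $\neg G(a)$ and $g(\{e:C_e(a)\in X\})=1$. In all other cases there is a one-element model. So each simple call depends on at most one value of $g$.

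Let $g_0(Y)=1$ exactly when $|Y|\ge sq/2$. It yields no answer set, since $|\mathit{gr}(u)|=s<sq/2$. Let $g_u(Y)=1$ exactly when both of the following hold:

- $g_0(Y)=1$ or $\mathit{gr}(u)\subseteq Y$;
- $Y$ is contained in no $Z(u,\tau,i)$.

The function $g_u$ is monotone, and by $(*)$ it yields the answer set given by $u$.

Fix $Y$, let $\rho_j$ be the fraction of row $j$ of $\Delta$ that lies in $Y$, and choose $u$ uniformly. We use the inequality of arithmetic and geometric means twice.

- If $g_0(Y)=0$, then $g_u(Y)\ne g_0(Y)$ requires $\mathit{gr}(u)\subseteq Y$. This has probability $\prod_j\rho_j\le2^{-s}$.
- If $g_0(Y)=1$, then $g_u(Y)\ne g_0(Y)$ requires $\mathit{gr}(u+\tau)\cap Y=\emptyset$ for some $\tau\in T$. This has probability at most $t\prod_j(1-\rho_j)\le t2^{-s}$.

If a strategy made fewer than $2^s/t$ calls on $O_{g_0}$, some $O_{g_u}$ would give the same answers, and the strategy would be wrong on it. Finally, $s=\sqrt{b(n-1)}$, $b=\Theta(\log n)$ and $t=n^{O(1)}$. Hence $2^s/t=2^{\Omega(\sqrt{n\log n})}$. ∎

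**Proof of Proposition 3.** Let $g'_v(Y)=1$ exactly when $g_0(Y)=1$ or $\mathit{gr}(v)\subseteq Y$. Fix $\tau\in T$. As $|Z(v,\tau,1)|\ge sq-s-1\ge sq/2$, the function $g'_v$ has value 1 on both $\mathit{gr}(v)$ and $Z(v,\tau,1)$. The first value rules out every $u\ne v$, by $(*)$, and the second rules out $v$. This is a refutation of length two.

The strategy makes at least $\lceil2^s/t\rceil$ calls on $O_{g_0}$. Each of them is answered differently by $O_{g'_v}$ for at most a $2^{-s}$ fraction of the vectors $v$. So for some $v$ the first $\lceil2^s/t\rceil$ calls receive the same answers, and they are all made on $O_{g'_v}$. ∎

For the last two theorems, put $O_z=\{(\neg[z]\sqcup G)(a)\}$ for $z\in\{0,1\}^k$.

**Lemma 5.** *Suppose that no output that is correct for the empty ontology is correct for any $O_z$ with $z\ne1^k$. Then every correct strategy makes at least $2^k-1$ general calls on the empty ontology.*

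*Proof.* An unsatisfiable sentence is inconsistent with every ontology. A model of a satisfiable sentence places $a$ in exactly one $[z]$, and so it satisfies $O_{z'}$ for all $z'\ne z$. Hence a call distinguishes the empty ontology from at most one $O_z$. ∎

**Proof of Theorem 5.** The atoms $p_i$ head no rule, and the constraint requires $h$. So $\{h\}$ is the only candidate. Under the empty ontology, $A$ is true exactly when $h$ is. It is monotonic, and the transform $\{h\leftarrow A\}$ has the least model $\emptyset$. So there is no strong answer set.

Under $O_z$, the dl-atom $A$ is true exactly when $h$ is true or $(p_1,\dots,p_k)$ has the truth values $z$. For $z\ne1^k$ it is nonmonotonic. The transform is then $\{h\leftarrow\}$, and $\{h\}$ is a strong answer set. Apply Lemma 5, noting that $n=k+2$. ∎

**Proof of Theorem 6.** Let $Z$ consist of $\mathit{sat}$ and all $x_{i,b}$ and $\mathit{ge}_i$. In the canonical dependency graph, no edge enters $\mathit{bad}$ or the head of a constraint, and no edge leaves $\mathit{on}$, $\mathit{off}$ or any $y_{i,b}$. Hence every canonical loop is contained in $Z$. In every supported model, $\mathit{on}$ is true and $\mathit{off}$ is false.

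Call $O$ *bad* if it makes $E(\mathit{on},\mathit{off})$ or $E(\mathit{off},\mathit{on})$ true for these values. Then $\{\mathit{on},\mathit{bad}\}$ is the only supported model of $P_k$, and of $P_k'$. It meets no loop, so it is canonical.

Suppose from now on that $O$ is not bad. Then each $E(p,q)$ is true exactly when $p$ and $q$ agree. In a supported model, $y$ spells some vector $v$. The atoms $x_{i,0}$ and $x_{i,1}$ have the same rule bodies, so they agree, and by (c) both are true. It follows that all of $Z$ is true. So the supported models of $P_k$ are the sets
$$I_v=\{\mathit{on}\}\cup\{y_{i,v_i}:1\le i\le k\}\cup Z$$
for which (e) holds, that is, for which $v=1^k$ or $v$ is covered. The only supported model of $P_k'$ is $I_{1^k}$. When $x$ spells $z$ and $y$ spells $v$, the rules (d) derive $\mathit{ge}_i$ exactly when $z_i\dots z_k\ge v_i\dots v_k$.

*Claim. For either program, a supported model $I_v$ is canonical if and only if no $z<v$ is covered.*

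Suppose that $z<v$ is covered. Let
$$M=\{\mathit{sat}\}\cup\{x_{i,1-z_i}:1\le i\le k\}\cup\{\mathit{ge}_i:z_i\dots z_k<v_i\dots v_k\}.$$
In $I_v\setminus M$ the family $x$ spells $z$. Hence every $E(x_{i,0},x_{i,1})$ is false and $U(x)$ is true there. The atoms $\mathit{sat}$ and $\mathit{ge}_1$ are false, and the true atoms $\mathit{ge}_i$ are exactly those derived by (d). So every rule with head in $M$ has a false body in $I_v\setminus M$. By (F3), $I_v$ is not canonical.

Conversely, suppose that no $z<v$ is covered. Let $L$ be a canonical loop and $J=I_v\setminus L$. We first show that $J$ violates a rule of (c) or (d). Assume that it does not. For each $i$, the set $J$ contains some $x_{i,z_i}$, since otherwise $E(x_{i,0},x_{i,1})$ would be true and force both atoms. Consider the resulting vector $z$.

- If $z\ge v$, then (d) gives $\mathit{ge}_1\in J$.
- If $z<v$, then $U(x)$ is false when $x$ spells $z$. Being antitone, it is also false in $J$.

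In both cases $\mathit{sat}\in J$. Then $Z\subseteq J$, which contradicts $\emptyset\ne L\subseteq Z$.

The violated rule has its head in $L$ and no positive body atom in $L$. Its body is also true in $I_v$, because the dl-atoms $E(x_{i,0},x_{i,1})$ are true in $I_v$ and $U(x)$ is antitone. It remains to check that the loop formula gives its dl-atom, if it has one, the value that it has in $J$.

- For $A=E(x_{i,0},x_{i,1})$, both inputs are positive dependencies. So $I_v\setminus L_A^+$ and $J$ agree on them.
- For $A=U(x)$, the sets $I_v\setminus L_A^-$ and $J$ differ only in atoms that are not negative dependencies. Such atoms do not affect the value of an antitone dl-atom.

Thus $I_v$ satisfies the formula of $L$, which proves the claim.

(1) By the claim, $P_k$ has exactly one canonical answer set $I_v$. Here $v$ is the least covered vector, or $1^k$ if none is covered. Together with the bad case, this shows that $P_k$ is determinate. Neither the empty ontology nor any $O_z$ is bad. The former covers no vector, and $O_z$ covers only $z$. Their answer sets are therefore $I_{1^k}$ and $I_z$, and Lemma 5 applies.

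(2) The program $P_k'$ has no canonical answer set exactly when $O$ is not bad and some $z\ne1^k$ is covered. Two simple calls establish the first condition and one establishes the second. The empty ontology yields an answer set, and no $O_z$ with $z\ne1^k$ does. So Lemma 5 applies again. ∎
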